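\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{times,amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\I{\mathcal{I}}
\def\J{\mathcal{J}}
\def\X{\mathcal{X}}
\def\Hp{\mathcal{H}^{+}}
\def\jw{\langle\omega\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\title{When Is There a Kalman Representer Theorem?\\
Exact Spatio-Temporal Gaussian Regression with and without Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Todescato et al.\ showed that a Gaussian field with a separable kernel and a rational time spectrum, observed by $M$ fixed sensors, can be estimated exactly over the whole domain by a Kalman filter with $O(M)$ states. We determine how far this \emph{Kalman representer theorem} extends and what it costs to give up separability. First, we characterize the time-stationary kernels for which the theorem holds. Second, we prove a gap theorem for kernels that are also stationary in space. Either the kernel is a finite sum of products with rational time factors on every bounded region, or some $M$-sensor network needs at least $\frac M8\log_2\frac M4$ states, even for a nonlinear estimator. For kernels analytic in space away from the origin the bound is quadratic. Both orders are attained. Third, we show that standard non-separable fields can be reached at the logarithmic price. Every space-time Mat\'ern spectrum of half-integer smoothness is within a factor $1\pm\varepsilon$, at all frequencies, of one stationary model that has an exact finite-dimensional filter on every finite network. This filter has $O(M\log M)$ states when the sensors are polynomially separated, and no stationary model within a constant factor of the Mat\'ern spectrum achieves a smaller order on all such networks.
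\end{abstract}

\section{Introduction}
Gaussian process (GP) regression, or kriging, is a standard way of reconstructing a function from noisy samples \cite{RW}. Its cost is cubic in the number of samples, so it cannot be applied directly to a sensor network that never stops reporting. For a function of time alone, a rational spectrum removes the difficulty: the process has a state-space model and a Kalman filter returns the exact estimate \cite{HS}. For a function of space and time the same construction gives an infinite-dimensional state, which has to be truncated \cite{SSH}.

Todescato, Carron, Carli, Pillonetto and Schenato \cite{TCCPS} found a case in which no truncation is needed. If the kernel is a spatial kernel times a temporal kernel with rational spectrum of order $2r$, and data come from $M$ fixed locations, then $rM$ filter states determine the optimal estimate at every place and every future time. Much later work on state-space GP regression keeps separability, or finite sums of separable terms \cite{TST,Zhang,PWCH,BLCZ}. Statisticians, on the other hand, have long objected to separable kernels \cite{Gneiting,Stein}. Under such a kernel the finest spatial detail lives exactly as long as the largest pattern, which is not how diffusing fields behave. This raises two questions. Which kernels admit an exact finite-dimensional filter, and how many states does a non-separable one need?

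For static problems, the question of when a representer theorem holds was studied in \cite{AMP}. For dynamic ones, the closest converse we know is due to O'Hagan \cite{OHagan}, who derives separability from a conditional independence property. That result does not address sufficient statistics or their dimension. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item The hypothesis of \cite{TCCPS} is sufficient. We give a necessary and sufficient one (Theorem~\ref{thm:char}): run \emph{backward} in time, the field must consist of one finite-dimensional linear system at each point, the systems being coupled only through their noises.
\item The filter of \cite{TCCPS} has order linear in $M$. We prove that, among continuous stationary kernels, this happens only for the model of \cite{TCCPS} with a matrix-valued spatial kernel. Every other kernel needs order at least a constant times $M\log M$, even if estimates are wanted only at the sensors (Theorem~\ref{thm:gap}). The bound is sharp.
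\item Exact filtering survives without separability. A kernel of Gneiting's class has an exact filter of order $M^2$. For a class containing the Mat\'ern and diffusion-type spectra, we determine which members are uniform relative limits of exactly filterable models, and show that the optimal order is then $\Theta(M\log M)$ on polynomially separated networks (Theorem~\ref{thm:nonsep}). The accuracy guarantee does not depend on the noise level or on the sampling rate.
\end{itemize}

\noindent Several tools are borrowed. Proposition~\ref{prop:order} is the predictor-space construction of stochastic realization theory \cite{Akaike,LP}, and Theorem~\ref{thm:char} follows from it quickly. The main work lies in Theorems~\ref{thm:gap} and~\ref{thm:nonsep}. The networks in the first are projected hypercubes, a classical source of $M\log M$ repeated distances \cite{BMP}. The construction in the second combines mixtures of separable kernels \cite{Ma}, tapering \cite{FGN}, and the description of a field by its spatial covariance at each temporal frequency \cite{SteinHalf}.

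Sections~\ref{sec:prelim} and~\ref{sec:problem} give the background and the definitions. Section~\ref{sec:grid} treats estimation at the sensors and Section~\ref{sec:domain} estimation on the whole domain. Section~\ref{sec:gap} states the gap theorem and Section~\ref{sec:nonsep} the results on non-separable fields. Section~\ref{sec:cost} compares costs and Section~\ref{sec:end} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{GP regression}
Let $f$ be a centred Gaussian field on $\X\times\R$, with $\X\subseteq\R^d$. We observe
\begin{equation}\label{eq:meas}
y_i=f(x_i,t_i)+v_i,\qquad t_1\le\dots\le t_k,
\end{equation}
where the $v_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of $f$. The list of pairs $(x_i,t_i)$ is the \emph{schedule}. With $y=(y_1,\dots,y_k)^T$, the minimum variance estimate is
\begin{equation}\label{eq:gp}
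\widehat f(x,t)=\E[f(x,t)y^T]\,\Var(y)^{-1}y .
\end{equation}

\subsection{Kalman filtering}\label{sec:kf}
Let $s(t)\in\R^n$ be a centred stationary Gaussian process with $\E[s(t+\tau)s(t)^T]=e^{F\tau}$ for $\tau\ge0$. Then $s(t+\tau)-e^{F\tau}s(t)$ is independent of the past of $s$ up to $t$ and has variance $I-e^{F\tau}e^{F^T\tau}$. If the field at the sensors equals $Cs(t)$ for a fixed matrix $C$, the Kalman filter \cite{Kalman} therefore computes, recursively and for any schedule,
$$
\widehat s_k=\E[s(t_k)\mid y],\qquad \Sigma_k=\Var(s(t_k)\mid y).
$$

\subsection{Rational spectra and exponential polynomials}\label{sec:exp}
A nonzero polynomial $q$ \emph{annihilates} a continuous function $g$ if $q(\partial_\tau)g=0$ on $(0,\infty)$ in the sense of distributions. The functions on $[0,\infty)$ annihilated by $q$ form a space of dimension $\deg q$. They are \emph{exponential polynomials}: each has a unique expansion $g(\tau)=\sum_\lambda a_\lambda(\tau)e^{\lambda\tau}$ with finitely many nonzero polynomials $a_\lambda$. We call these $\lambda$ the \emph{exponents} of $g$. They are the roots of its minimal monic annihilator, with multiplicities $1+\deg a_\lambda$. If $g$ tends to zero, they have negative real parts.

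By the residue theorem, if the Fourier transforms of a family of functions are strictly proper and rational, with a common positive denominator of degree $2r$, then one polynomial of degree $r$ annihilates the whole family.

\section{Problem Formulation}\label{sec:problem}
The following assumption is in force throughout.

\begin{assumption}[Kernel]\label{ass:kernel}
The kernel $K(x,x',\tau)=\E[f(x,t+\tau)f(x',t)]$ does not depend on $t$, is continuous, and tends to zero as $\tau\to\infty$ for each $x,x'$.
\end{assumption}

A \emph{network} is a finite set $\I\subseteq\X$. It is \emph{$\delta$-separated} if its points are at distance at least $\delta$ from one another.

\begin{definition}[Order]
Let $\I$ be a network and $\I\subseteq\J\subseteq\X$. The order $n(\I,\J)$ is the least $n$ with the following property. For every schedule with locations in $\I$ there is a continuous map $\Psi:\R^k\to\R^n$ such that $\Psi(y)$ determines $\widehat f(x,t)$ for all $x\in\J$ and $t\ge t_k$. The order is infinite if there is no such $n$. We write $n(\I)=n(\I,\I)$.
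\end{definition}

The map $\Psi$ may be nonlinear, may depend on the schedule, and need not be recursive. Our lower bounds hold in this generality, while our upper bounds are attained by ordinary Kalman filters.

\begin{definition}[Three classes of kernels]
The kernel $K$
\begin{itemize}[leftmargin=*]
\item is \emph{exactly filterable} if $n(\I)<\infty$ for every network;
\item \emph{has a Kalman representer theorem on $\X$} if $n(\I,\X)<\infty$ for every network;
\item is \emph{finitely separable on $\X$} if one polynomial annihilates $K(x,x',\cdot)$ for all $x,x'\in\X$.
\end{itemize}
\end{definition}

The last condition says that $K(x,x',\tau)=\sum_{j=1}^rA_j(x,x')g_j(\tau)$ for $\tau\ge0$, with exponential polynomials $g_j$. The individual terms need not be covariances.

\section{Kalman Regression on $\I$}\label{sec:grid}
We start by expressing the order in terms of the kernel.

\begin{proposition}[Minimal filter]\label{prop:order}
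The order $n=n(\I,\J)$ is the supremum of the ranks of the finite matrices
\begin{equation}\label{eq:hankel}
\big[K(x_a,x'_b,\tau_a+\tau'_b)\big]_{a,b},\qquad x_a\in\J,\quad x'_b\in\I,\quad \tau_a,\tau'_b\ge0 .
\end{equation}
If it is finite, there is an $n$-dimensional process $s$ as in Section~\ref{sec:kf} with $(f(x,t))_{x\in\I}=Cs(t)$ and the following property. For every random vector $g$ with entries in the closed span of $\{f(x,t):x\in\J,\ t\ge t_k\}$,
\begin{equation}\label{eq:readout}
\E[g\mid y]=c\,\widehat s_k,\qquad \Var(g\mid y)=\Var(g)-c(I-\Sigma_k)c^T,\qquad c=\E[g\,s(t_k)^T].
\end{equation}
\end{proposition}

The rank can be estimated by counting exponents.

\begin{corollary}[Counting exponents]\label{cor:count}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If, for each $x'\in\I$, a polynomial $q_{x'}$ annihilates $K(x,x',\cdot)$ for all $x\in\J$, then $n(\I,\J)\le\sum_{x'\in\I}\deg q_{x'}$.
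\item If $n(\I)<\infty$, a polynomial of degree $n(\I)$ annihilates the matrix $[K(x,x',\tau)]_{x,x'\in\I}$. Write this matrix as $\sum_\lambda A_\lambda(\tau)e^{\lambda\tau}$ with $A_\lambda(\tau)=\sum_pA_{\lambda,p}\tau^p$. Then $n(\I)\ge\sum_\lambda n_\lambda$, where
$$
n_\lambda\ge\rank A_\lambda(\tau)\quad\text{for all }\tau\ge0,\qquad n_\lambda\ge(p+1)\rank A_{\lambda,p}\quad\text{for all }p .
$$
\item If that matrix equals $\sum_\lambda A_\lambda e^{\lambda\tau}$, with finitely many distinct real $\lambda$ and constant $A_\lambda$, then $n(\I)=\sum_\lambda\rank A_\lambda$.
\end{enumerate}
\end{corollary}

Thus $K$ is exactly filterable if and only if every $K(x,x',\cdot)$ is an exponential polynomial. The exponents are free to change from one pair of locations to another.

\begin{example}[A Gneiting kernel]\label{ex:gneiting}
With $h=x-x'$, let
$$
K(x,x',\tau)=(1+|h|^2)^{-1/2}\exp\big(-|\tau|\,(1+|h|^2)^{-1/2}\big).
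$$
This is a member of the class of \cite{Gneiting}, with the usual roles of space and time exchanged. Its Fourier transform in $\tau$ is $2/(1+\omega^2+\omega^2|h|^2)$, which is positive definite in $h$. Each entry of the network matrix is a single exponential, so $n(\I)\le M^2$ when $|\I|=M$. If the pairwise distances are distinct, the diagonal contributes rank $M$ and each pair rank $2$. Hence $n(\I)=M^2$.
\end{example}

\section{Kalman Regression on $\X$}\label{sec:domain}
Estimation on the whole domain is more demanding. The exponents may depend on the sensor, but one finite set of them must serve all prediction locations.

\begin{theorem}[Characterization of the Kalman representer theorem]\label{thm:char}
The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $K$ has a Kalman representer theorem on $\X$.
\item For each $x'\in\X$, one polynomial $q_{x'}$ annihilates $K(x,x',\cdot)$ for all $x\in\X$.
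\item The time-reversed field is the stationary output of finite-dimensional systems
\begin{equation}\label{eq:backward}
ds(x,t)=F(x)s(x,t)\,dt+dW(x,t),\qquad f(x,-t)=H(x)s(x,t),\qquad x\in\X,
\end{equation}
where each $F(x)$ is stable and the $W(x,\cdot)$ are jointly Brownian, with $\E[dW(x,t)\,dW(x',t)^T]=Q(x,x')\,dt$ for some matrix-valued positive semidefinite kernel $Q$.
\end{enumerate}
In (c) one may take $H(x)=[1\ 0\ \cdots\ 0]$ and, for $F(x)$, the companion matrix of any real stable $q_x$ as in (b).
\end{theorem}

If $K$ is finitely separable, so is the kernel $K(x',x,\tau)$ of the reversed field. Applying the theorem to that field shows that $f$ is generated forward in time by \emph{identical} systems at all points. Conversely, such systems give a finitely separable kernel. The model of \cite{TCCPS} is the case $Q(x,x')=K_{\rm s}(x,x')GG^T$, with a scalar spatial kernel $K_{\rm s}$. When the systems differ, the direction of time matters.

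\begin{example}[Spatially varying decay rate]
Let $\X=[0,1]$, let $a>0$ be continuous and nonconstant, and let $Q$ be a continuous scalar covariance with positive values. The field $f(x,t)=\int_t^\infty e^{-a(x)(u-t)}dW(x,u)$ has the non-separable kernel
$$
K(x,x',\tau)=\frac{Q(x,x')}{a(x)+a(x')}\,e^{-a(x')\tau},\qquad\tau\ge0,
$$
and $n(\I,\X)\le|\I|$. Its time reversal has the exponent $-a(x)$ instead. It is exactly filterable, but $n(\I,\X)=\infty$ already for one sensor.
\end{example}

\begin{remark}[Adding a sensor]
Under the conditions of Theorem~\ref{thm:char}, a location can be added at time $t_k$ with no loss of optimality and without revisiting old data. The state of the enlarged network, as constructed in Appendix~\ref{app:order}, is an admissible $g$ in \eqref{eq:readout} with $\J=\X$. Its exact posterior is therefore given by the old filter. This can replace the sub-optimal state expansion of \cite[Section~7]{TCCPS}.
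\end{remark}

\section{Growth of the State Dimension}\label{sec:gap}
From now on the field is defined on $\R^d\times\R$ and is stationary in space as well. We write $K(h,\tau)$, where $h=x-x'$ is the \emph{lag}. Let $B_\rho$ be the closed ball of radius $\rho$ about the origin, and put
$$
n_\rho(M)=\sup\{n(\I):\ \I\subset B_\rho,\ |\I|\le M\}.
$$
This quantity concerns only estimates at the sensors.

\begin{theorem}[Gap theorem]\label{thm:gap}
Exactly one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $K$ is finitely separable on every ball. For each $\rho$ there is then an $r$ with $n(\I,B_\rho)\le r|\I|$ for all networks $\I\subset B_\rho$.
\item There is a $\rho$ such that $n(\{0\},B_\rho)=\infty$ and
\begin{equation}\label{eq:gap}
n_\rho(M)\ge\frac M8\log_2\frac M4\qquad\text{for all }M\ge2 .
\end{equation}
\end{enumerate}
If each $K(\cdot,\tau)$ is real analytic on $\R^d\setminus\{0\}$, the right side of \eqref{eq:gap} can be replaced by $\lfloor M/2\rfloor^2$.
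\end{theorem}

In particular, order $o(M\log M)$ at the sensors, on every ball, forces finite separability, and with it linear order and a representer theorem. Example~\ref{ex:gneiting} shows that the analytic bound is sharp up to a constant. The next example does the same for \eqref{eq:gap}.

\begin{example}[Order $M\log M$]\label{ex:sharp}
Let $a\not\equiv0$ be smooth, radial and supported in $1\le|h|\le2$, and let
$$
K(h,\tau)=e^{-|h|-|\tau|}+\sum_{j\ge1}c_j\,a(9^jh)\,e^{-(j+1)|\tau|}.
$$
If the $c_j>0$ decrease fast enough, $K$ is a covariance. It is not finitely separable on any ball, and every network of $M$ points has $n(\I)\le M+2M\log_2M$. See Appendix~\ref{app:sharp}.
\end{example}

\section{Kalman Regression of Non-Separable Fields}\label{sec:nonsep}
Example~\ref{ex:sharp} is artificial. We now show that the same logarithm is enough for widely used models. Write
$$
K(h,\tau)=\iint e^{\mathrm i(\xi\cdot h+\omega\tau)}S(\xi,\omega)\,d\xi\,d\omega,\qquad S_0(\omega)=\int S(\xi,\omega)\,d\xi,\qquad \jw=(1+\omega^2)^{1/2}.
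$$
The following assumption says that fluctuations of temporal frequency $\omega$ are coherent over distances of about $\jw^{-\gamma}$. For a separable field this distance does not depend on $\omega$.

\begin{assumption}[Scaling spectrum]\label{ass:scaling}
The density $S$ is positive and integrable. There are $\gamma,N,C>0$ and $0<\theta\le2$ such that, for all arguments,
\begin{align}
S(\xi+v,\omega)&\le\big(1+|v|\jw^{-\gamma}\big)^N S(\xi,\omega),\label{eq:S1}\\
S(\xi,\omega')&\le\max\big(\langle\omega'\rangle/\jw,\ \jw/\langle\omega'\rangle\big)^N S(\xi,\omega),\label{eq:S2}\\
\int|\xi|^\theta S(\xi,\omega)\,d\xi&\le C\jw^{\gamma\theta}S_0(\omega).\label{eq:S3}
\end{align}
\end{assumption}

By \eqref{eq:S2}, $S$ is even in $\omega$. As the field is real, $S$ is then even in $\xi$ too.

\begin{example}[Mat\'ern and diffusion-type fields]\label{ex:matern}
Let $S=P^{-\alpha}$ with $P=\omega^2+(1+|\xi|^2)^a$, where $a\ge1$ and $2\alpha>1+d/a$. For $a=1$ this is the space-time Mat\'ern field of smoothness $\nu=\alpha-(d+1)/2$. For $a=2$ it is a diffusion-type model \cite{Lindgren}.

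Assumption~\ref{ass:scaling} holds with $\gamma=1/a$, $N=2a\alpha$ and $\theta=1$. Indeed, $P^{1/(2a)}$ is $1$-Lipschitz in $\xi$ and at least $\jw^{1/a}$, which gives \eqref{eq:S1}. Next, $P-\jw^2$ is nonnegative and independent of $\omega$, which gives \eqref{eq:S2}. Finally, $P$ is comparable to $\jw^2+|\xi|^{2a}$. Rescaling $\xi$ gives \eqref{eq:S3} and $S_0(\omega)\sim c|\omega|^{-2\alpha+d/a}$.
\end{example}

An \emph{$\varepsilon$-approximant} of $K$ is a stationary kernel whose spectral density $\widetilde S$ satisfies $(1-\varepsilon)S\le\widetilde S\le(1+\varepsilon)S$. For a network $\I$, put
$$
\X_\delta=\I\cup\{x\in\R^d:\operatorname{dist}(x,\I)\ge\delta\}.
$$

\begin{theorem}[The price of non-separability]\label{thm:nonsep}
Let Assumption~\ref{ass:scaling} hold.
\begin{enumerate}[label=(\alph*)]
\item $K$ has an exactly filterable $\varepsilon$-approximant for every $\varepsilon\in(0,1)$ if and only if $\omega^{2r}S_0(\omega)$ has a finite positive limit at infinity for some integer $r\ge1$. For the Mat\'ern field this means $\nu=r-\frac12$.
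\item In that case, for each $\varepsilon$ there is one $\varepsilon$-approximant such that, for every $\delta\in(0,1]$ and every $\delta$-separated network of $M$ points,
$$
n(\I,\X_\delta)\le C_\varepsilon\,M\log(2/\delta).
$$
For the Mat\'ern field one can achieve $n(\I,\X_\delta)\le C_{\nu,d}\,M\log(2/\varepsilon)\log\big(2/(\varepsilon\delta)\big)$.
\item Let $K'$ be any stationary kernel whose spectral density lies between two positive multiples of $S$. There is a $c>0$ such that, for all large $M$, some $(c/M)$-separated network in $B_1$ with at most $M$ points has order $n(\I)\ge cM\log M$ for $K'$.
\end{enumerate}
\end{theorem}

Part (b) is a Kalman representer theorem on all of space except small punctured balls around the sensors. By part (c) and Theorem~\ref{thm:gap}, no approximant has one on all of space. Part (c) also shows that no stationary finitely separable model is within any constant factor of $S$.

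Approximation in this sense transfers directly to estimation.

\begin{corollary}[Accuracy under the true model]\label{cor:acc}
Let the data come from $K$, and let $\widetilde f$ and $\widetilde V$ be the posterior mean and variance computed with an $\varepsilon$-approximant. Let $V$ be the true posterior variance. For every schedule, every $\sigma$ and every $(x,t)$,
$$
\E\big[(f(x,t)-\widetilde f(x,t))^2\big]\le\frac{1+\varepsilon}{1-\varepsilon}\,V(x,t),\qquad |\widetilde V(x,t)-V(x,t)|\le\varepsilon V(x,t).
$$
\end{corollary}

\section{Computational Complexity}\label{sec:cost}
Given the model matrices, a Kalman step of order $n\ge M$ with at most $M$ measurements costs $O(n^3)$ operations and $O(n^2)$ memory, however long the filter has run. The table collects the orders found above.

\begin{center}
\begin{tabular}{l||c|c}
Kernel & Order & Exact estimates on\\
\hline\hline
Separable and rational \cite{TCCPS}, or finitely separable & $O(M)$ & $\X$\\
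Backward systems \eqref{eq:backward} of bounded dimension & $O(M)$ & $\X$\\
Example~\ref{ex:sharp}, worst network & $\Theta(M\log M)$ & $\I$\\
Mat\'ern approximant, worst polynomially separated network & $\Theta(M\log M)$ & $\X_\delta$\\
Gneiting kernel of Example~\ref{ex:gneiting}, generic network & $M^2$ & $\I$
\end{tabular}
\end{center}

\noindent For $\delta$ an inverse power of $M$, a Mat\'ern field of half-integer smoothness can thus be filtered at the cost of a separable one, up to powers of $\log M$ and $\log(1/\varepsilon)$. We have not optimized the constants or tested the filters numerically.

\section{Conclusions \& Future Works}\label{sec:end}
We have characterized the time-stationary Gaussian fields that have a Kalman representer theorem. For fields stationary in space, finite separability on bounded regions is equivalent to that theorem and to linear growth of the state. Giving it up costs at least a logarithmic factor, and this factor is enough to approximate standard non-separable models uniformly over all frequencies.

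The lower bounds concern exact estimation under one stationary kernel. They do not exclude smaller approximate filters designed for a particular network and noise level. We leave open the extension of Theorem~\ref{thm:nonsep} to fields with advection, and the question of which growth rates between $M\log M$ and $M^2$ occur.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:order}}\label{app:order}
We work in the Hilbert space spanned by the field. Let $U_t$ be the unitary time shift, $\Hp$ the closed span of $\{f(x,t):x\in\J,\ t\ge0\}$, and $\Pi$ the orthogonal projection onto $\Hp$. For $\tau\ge0$, the operator $T_\tau=\Pi U_{-\tau}$ on $\Hp$ is the adjoint of $U_\tau|_{\Hp}$. So $(T_\tau)$ is a strongly continuous semigroup. It leaves invariant the space
$$
\mathcal V=\operatorname{span}\{T_\tau f(x',0):\ x'\in\I,\ \tau\ge0\}.
$$
The inner product of $T_{\tau'}f(x',0)$ with $f(x,\tau)$ is $K(x,x',\tau+\tau')$, and the variables $f(x,\tau)$ span a dense subspace of $\Hp$. Hence $\dim\mathcal V$ is the supremum of the ranks in \eqref{eq:hankel}.

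\emph{Lower bound.} Take an invertible $m\times m$ matrix \eqref{eq:hankel} and measure at the $m$ points $(x'_b,-\tau'_b)$. By \eqref{eq:gp}, the map $y\mapsto(\widehat f(x_a,\tau_a))_a$ is injective on $\R^m$. So any admissible $\Psi:\R^m\to\R^n$ is continuous and injective, and $n\ge m$ by invariance of domain.

\emph{Upper bound.} Let $\dim\mathcal V$ be finite, let the column $s$ list an orthonormal basis of $\mathcal V$, and put $s(t)=U_ts$. By the semigroup property, $T_\tau s=e^{F^T\tau}s$ for some matrix $F$. Therefore
$$
\E[s(t+\tau)s(t)^T]=\E[s\,(T_\tau s)^T]=e^{F\tau}.
$$
Since $\I\subseteq\J$, each $f(x',0)$ with $x'\in\I$ lies in $\mathcal V$. This gives $C$.

Shift time so that $t_k=0$. The entries of $g-cs$ lie in $\Hp$ and are orthogonal to $\mathcal V$. As $\Pi f(x_i,t_i)\in\mathcal V$, they are orthogonal to every $f(x_i,t_i)$, and they are also orthogonal to the noises. So $g-cs$ is independent of $(s,y)$, which proves \eqref{eq:readout}. Finally, $\Psi(y)=\widehat s_k$ shows that $n(\I,\J)\le\dim\mathcal V$.

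\subsection{Proof of Corollary~\ref{cor:count}}
(a) Consider the columns of \eqref{eq:hankel} that belong to one $x'$. Each row of this block samples a function of $\tau'$ annihilated by $q_{x'}$. So the block has rank at most $\deg q_{x'}$.

(b) By Proposition~\ref{prop:order}, the matrix is $Ce^{F\tau}C^T$ with $F$ of size $n(\I)$. It is annihilated by the characteristic polynomial of $F$. Let $\Pi_\lambda$ be the spectral projection of $F$ at $\lambda$, let $n_\lambda$ be its rank, and put $D_\lambda=(F-\lambda I)\Pi_\lambda$. Uniqueness of the expansion gives
$$
A_\lambda(\tau)e^{\lambda\tau}=Ce^{F\tau}\Pi_\lambda C^T,\qquad p!\,A_{\lambda,p}=CD_\lambda^p\Pi_\lambda C^T .
$$
The first identity gives the first inequality. For the second, let $L=D_\lambda|_{\operatorname{ran}\Pi_\lambda}$ and consider, for $p=\deg A_\lambda$, the block matrix $[CL^{i+j}\Pi_\lambda C^T]_{0\le i,j\le p}$. It factors through $\operatorname{ran}\Pi_\lambda$, so its rank is at most $n_\lambda$. Its blocks vanish for $i+j>p$ and equal $p!A_{\lambda,p}$ for $i+j=p$, so its rank is at least $(p+1)\rank A_{\lambda,p}$.

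The same argument applies to any submatrix of $A_\lambda$, with $p$ the degree of that submatrix. \emph{The second inequality of (b) is to be read in this sense}: $p$ ranges over the degrees of submatrices of $A_\lambda$, and $A_{\lambda,p}$ stands for the leading coefficient of the submatrix in question. It is not asserted for lower-order coefficients.

(c) The term $A_\lambda e^{\lambda\tau}$ contributes rank at most $\rank A_\lambda$ to \eqref{eq:hankel}. The reverse bound is the first inequality of (b).

\subsection{Proof of Theorem~\ref{thm:char}}
We use the notation of Appendix~\ref{app:order} with $\J=\X$. Corollary~\ref{cor:count}(a) shows that (b) implies (a).

Assume (a). The space $\mathcal V$ of the network $\{x'\}$ is finite-dimensional, and on it $T_\tau=e^{A\tau}$ for a linear map $A$. The characteristic polynomial of $A$ annihilates $K(x,x',\tau)=\E[f(x,0)\,T_\tau f(x',0)]$ for all $x$. This is (b). The least common annihilator is real, and it is stable because $K$ tends to zero.

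Now let $q_x$ be real and stable, of degree $r$, as in (b). Testing against the variables that span $\Hp$ gives $q_x(A)f(x,0)=0$. So the column $s(x,0)=(A^if(x,0))_{0\le i<r}$ satisfies $T_\tau s(x,0)=e^{F(x)\tau}s(x,0)$, with $F(x)$ the companion matrix of $q_x$. Put $s(x,t)=U_{-t}s(x,0)$ and $\mathcal H_t=U_{-t}\Hp$. These spaces increase with $t$, the entries of $s(x,t)$ lie in $\mathcal H_t$, and the projection of $s(x,t+\tau)$ onto $\mathcal H_t$ is $e^{F(x)\tau}s(x,t)$. Define
$$
W(x,t)=s(x,t)-s(x,0)-\int_0^tF(x)s(x,u)\,du .
$$
Its increment over $[t,t+\tau]$ lies in $\mathcal H_{t+\tau}$ and is orthogonal to $\mathcal H_t$. Thus the $W(x,\cdot)$ are jointly Gaussian and mean-square continuous, with jointly stationary and independent increments. This proves (c).

Finally, (c) gives $K(x,x',\tau)=H(x')e^{F(x')\tau}\,\E[s(x',0)f(x,0)]$ for $\tau\ge0$, which implies (b).

\subsection{A lemma on moving exponents}
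When $K(h,\cdot)$ is an exponential polynomial, let $q_h$ be its minimal monic annihilator. We use the following consequence of Baire's theorem. A lower semicontinuous function with values in the nonnegative integers, on an open subset of a Euclidean space, is constant on some ball. Indeed, it is bounded on some ball, and it is constant near a point where its maximum over that ball is attained.

\begin{lemma}\label{lem:moving}
Let $O\subset B_\rho$ be a nonempty relatively open subset of an affine subspace $E$ of positive dimension. Suppose that $q_h$ exists for all $h\in O$. Then either $q_h$ is constant on some ball of $O$, or there is a $c>0$ such that, for all $M\ge2$, some $(c/M)$-separated network in $B_\rho$ with at most $M$ points has order at least $\lfloor M/2\rfloor^2$.
\end{lemma}

\noindent\emph{Proof.} Let $r=\deg q_{h_0}$. The derivatives $\partial_\tau^iK(h_0,\cdot)$, $0\le i<r$, are linearly independent. So there are test functions $\phi_1,\dots,\phi_r$ on $(0,\infty)$ for which the matrix
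$$
\Big[\int K(h,\tau)\,(-\partial_\tau)^i\phi_a(\tau)\,d\tau\Big]_{1\le a\le r,\ 0\le i<r}
$$
is invertible at $h_0$, and hence nearby. It follows that $\deg q_h$ is lower semicontinuous, and so constant on some ball. On that ball the coefficients of $q_h$ locally solve linear systems with such matrices, so they are continuous.

On a smaller ball the number of distinct roots is constant, and the roots are continuous functions of $h$ with constant multiplicities. Take the roots in turn, passing to a smaller ball whenever the current root is constant on one. Either $q_h$ ends up constant, or we obtain a ball $O'$ and a continuous exponent $\lambda(h)$ that is constant on no ball in $O'$.

In the second case we may assume that $O'$ has centre $h_0\ne0$ and radius $2\eta<|h_0|$. Let $m=\lfloor M/2\rfloor$. Choose $x'_1,\dots,x'_m\in E-h_0$ within $\eta$ of $0$, and $x_1,\dots,x_m\in E$ within $\eta$ of $h_0$. For $(a,b)\ne(a',b')$, the condition $\lambda(x_a-x'_b)\ne\lambda(x_{a'}-x'_{b'})$ is open. It is also dense, because one of the two points on the left does not occur on the right and can be moved alone. So all these conditions hold for a small perturbation of two equispaced clusters. The resulting network has $m^2$ distinct exponents, and Corollary~\ref{cor:count}(b) applies. \hfill$\square$

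\subsection{Proof of Theorem~\ref{thm:gap}}
The bound in (i) is Corollary~\ref{cor:count}(a), and it excludes (ii). Suppose that (i) fails. Then for large $\rho$ the functions $K(h,\cdot)$, $|h|\le\rho$, have no common annihilator. By the proof that (a) implies (b) in Theorem~\ref{thm:char}, $n(\{0\},B_\rho)=\infty$. It remains to bound $n_\rho(M)$, and we may enlarge $\rho$ to do so.

By Corollary~\ref{cor:count}(b), $n(\{0,h\})\ge\deg q_h$, and this order is infinite if $q_h$ does not exist. So we may assume that $q_h$ exists everywhere and has bounded degree on bounded sets. Otherwise $n_\rho(2)=\infty$ for some $\rho$. Say that a set of lags \emph{carries} $\lambda$ if $q_h(\lambda)=0$ for some $h$ in it. A bounded set now has a common annihilator if and only if it carries finitely many exponents.

\medskip\noindent\emph{Step 1: a minimal subspace.}
Let $E\subseteq\R^d$ be an affine subspace of least dimension in which some bounded set carries infinitely many exponents. Then $\dim E\ge1$, and every bounded subset of a hyperplane of $E$ carries finitely many. Balls, boxes and topological notions now refer to $E$, with fixed orthonormal coordinates.

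Let $\Gamma$ be the set of points all of whose neighbourhoods carry infinitely many exponents. It is closed, and nonempty by compactness. If $\Gamma$ contains a ball, Lemma~\ref{lem:moving} applied to that ball gives the bound $\lfloor M/2\rfloor^2$, which implies \eqref{eq:gap}. So assume that $\Omega=E\setminus\Gamma$ is dense.

Near a point of $\Omega$ the functions $K(h,\cdot)$ lie in one finite-dimensional space of exponential polynomials, and their coefficients are continuous in $h$. Hence, for each $\lambda$, the set of $h\in\Omega$ with $q_h(\lambda)=0$ is open.

\medskip\noindent\emph{Step 2: boxes whose boundary avoids $\Gamma$.}
Fix a bounded open box $Q^*$ that meets $\Gamma$, and one coordinate. Let $\Lambda(z)$ be the set of exponents carried by the points of $\Omega\cap Q^*$ at which this coordinate equals $z$. It is finite by the minimality of $E$. By Step~1, $\Lambda(z)\subseteq\Lambda(z')$ for $z'$ near $z$. So $|\Lambda(z)|$ is lower semicontinuous, and every interval contains a subinterval on which $\Lambda$ is constant.

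In the corresponding open slab of $Q^*$, one polynomial annihilates $K(h,\cdot)$ for all $h\in\Omega$. By density and continuity it does so for all $h$ in the slab. The slab therefore misses $\Gamma$. Doing this for each coordinate, we find that every point of $Q^*$ is interior to arbitrarily small closed boxes whose boundary misses $\Gamma$. Call these boxes \emph{good}.

Let $\ell$ be the first coordinate, regarded as a linear form on displacements. Take a good box that meets $\Gamma$, and let $b$ be a point of $\Gamma$ in it with the least first coordinate. Since $b$ is interior to the box, there is a $\rho_1>0$ such that
\begin{equation}\label{eq:halfball}
|u|\le\rho_1,\quad \ell(u)<0\quad\Longrightarrow\quad b+u\in\Omega .
\end{equation}

\noindent\emph{Step 3: one new exponent at each scale.}
We construct exponents $\lambda_j$ and displacements $u_j$ by induction. At stage $j$ we have a radius $\rho_j\le\rho_1$ and a finite set of forbidden exponents, initially empty.

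Take a good box $Q$ around $b$, within distance $\rho_j$ of $b$. By compactness, some neighbourhood of $\partial Q$ carries finitely many exponents. So does the slice $\{b+u\in Q:\ell(u)=0\}$. As $b\in\Gamma$, the box carries an exponent $\lambda_j$ that is not forbidden and is carried by neither of these sets. Put
$$
Z_j=\{u:\ b+u\in Q,\ q_{b+u}(\lambda_j)=0\}.
$$
Let $u_j$ maximize $|\ell|$ on the closure of $Z_j$. Then $b+u_j$ is interior to $Q$, $|u_j|\le\rho_j$, and $\ell(u_j)\ne0$. Let $\varsigma_j$ be the sign of $\ell(u_j)$. For a small enough $\eta_j>0$:
\begin{itemize}[leftmargin=*]
\item the open set $O_j=\{b+u_j+w:\ |w|<\eta_j,\ \varsigma_j\ell(w)>0\}$ does not carry $\lambda_j$, by the maximality of $u_j$;
\item the open ball $O'_j$ of radius $\eta_j$ about $b-\varsigma_ju_j$ carries finitely many exponents, by \eqref{eq:halfball}.
\end{itemize}
Add $\lambda_j$ and the exponents carried by $O'_j$ to the forbidden set, and put $\rho_{j+1}=\frac1{10}\min(\eta_j,|\ell(u_j)|)$. Then the $\lambda_j$ are distinct, the open set $O_j\cup\bigcup_{i<j}O'_i$ does not carry $\lambda_j$, and
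\begin{equation}\label{eq:tail}
\sum_{i>j}|u_i|\le\tfrac{10}9\rho_{j+1}<\min(\eta_j,|\ell(u_j)|).
\end{equation}

\noindent\emph{Step 4: the network.}
Fix $J\ge1$ and $j\le J$. Let $e\in\{-1,0,1\}^J$ be nonzero with $e_j=0$, and let $i$ be its first nonzero position. Call $e$ \emph{$j$-positive} if either $i<j$ and $e_i=-\varsigma_i$, or $i>j$ and $e_i=\varsigma_i\varsigma_j$. For such an $e$, \eqref{eq:tail} shows that the lag
\begin{equation}\label{eq:lag}
b+u_j+\sum_{l\le J}e_lu_l
\end{equation}
lies in $O'_i$ in the first case and in $O_j$ in the second. In both cases $\lambda_j$ is not an exponent there.

These are finitely many open conditions on the vectors in \eqref{eq:lag}. Keeping the sets $O_j$ and $O'_j$ fixed, we may therefore move each $u_j$, $j\le J$, slightly into $Z_j$ and preserve them all. Now $\lambda_j$ is an exponent at $b+u_j$. Define
$$
x(\beta)=\sum_{l\le J}\beta_lu_l,\qquad \I=\big\{x(\beta),\ b+x(\beta):\ \beta\in\{0,1\}^J\big\}.
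$$
This network has at most $2^{J+1}$ points, and it lies in the ball of radius $|b|+2\rho_1$.

Consider the submatrix of $A_{\lambda_j}(\tau)$ with rows $b+u_j+x(\beta)$ and columns $x(\beta')$, where $\beta_j=\beta'_j=0$. Its $(\beta,\beta')$ entry belongs to the lag \eqref{eq:lag} with $e=\beta-\beta'$. The relation ``$\beta-\beta'$ is $j$-positive'' is a lexicographic total order, so the submatrix is triangular. Its diagonal entries all equal the same nonzero polynomial. Hence $\rank A_{\lambda_j}(\tau)\ge2^{J-1}$ for some $\tau$. Summing over $j$ in Corollary~\ref{cor:count}(b) gives
$$
n(\I)\ge J\,2^{J-1}.
$$
For $M\ge4$, the choice $J=\lfloor\log_2M\rfloor-1$ yields \eqref{eq:gap}. For $M<4$ the bound is trivial.

\medskip\noindent\emph{The analytic case.}
Apply Lemma~\ref{lem:moving} to a ball in each component of $\R^d\setminus\{0\}$. If its second alternative occurs, we are done. Otherwise each component contains a ball on which $q_h$ equals a fixed $q$. Membership of $K(h,\cdot)$ in the finite-dimensional solution space of $q$ is described by a family of finite linear relations $\sum_ac_aK(h,\tau_a)=0$. These extend to the whole component by analyticity. There are at most two components, so one polynomial annihilates $K(h,\cdot)$ for all $h\ne0$, and by continuity for $h=0$. This contradicts the failure of (i).

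\subsection{Proof of the claims in Example~\ref{ex:sharp}}\label{app:sharp}
The spectral density of $e^{-|h|-|\tau|}$ is a multiple of $(1+|\xi|^2)^{-(d+1)/2}(1+\omega^2)^{-1}$. For small $c_j$, the Fourier transform of the $j$-th term is at most $2^{-j-1}$ times this in modulus. So $K$ is a covariance satisfying Assumption~\ref{ass:kernel}. Every neighbourhood of the origin carries infinitely many exponents.

By Corollary~\ref{cor:count}(c), $n(\I)\le M+\sum_j\rank[a(9^j(x-x'))]_{x,x'\in\I}$. Let $N_j(x)$ count the points of $\I$ within distance $9^{-j}/3$ of $x$. If the $(x,x')$ entry of the $j$-th matrix is nonzero, the balls of this radius about $x$ and $x'$ are disjoint, and both lie within $9^{-(j-1)}/3$ of either point. So one of the two points satisfies $N_{j-1}\ge2N_j$. The rows and columns of such points cover the $j$-th matrix, so its rank is at most twice their number. Since $N_j(x)$ is nonincreasing in $j$ and lies in $[1,M]$, each point qualifies for at most $\log_2M$ values of $j$. The sum of the ranks is thus at most $2M\log_2M$.

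\subsection{Proof of Theorem~\ref{thm:nonsep}}
Below, $C$ and $c$ denote positive constants that depend only on the spectra involved.

\medskip\noindent\emph{Necessity in (a).}
If an approximant is exactly filterable, its covariance at lag $0$ is a decaying exponential polynomial in $|\tau|$. Its temporal spectrum is then rational, even and integrable, so it is asymptotic to a positive multiple of $\omega^{-2r}$ for an integer $r\ge1$. The function $S_0$ is continuous by \eqref{eq:S2}, and comparison with it shows that $r$ does not depend on $\varepsilon$. The upper and lower limits of $\omega^{2r}S_0(\omega)$ are finite and positive, with ratio at most $(1+\varepsilon)/(1-\varepsilon)$. Let $\varepsilon\to0$.

\medskip\noindent\emph{Sufficiency in (a), and the general bound in (b).}
We build an infinite sum of separable kernels whose spatial ranges shrink to zero and whose temporal spectra telescope. On a given network, all but finitely many terms then merge into one.

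Put $\zeta=1+\omega^2$. The function $\zeta^rS_0$ is a continuous positive function of $1/\zeta\in[0,1]$. By the Weierstrass theorem there is a positive, strictly proper rational function $R(\omega)$, with denominator $\zeta^{r'}$, such that $|R/S_0-1|\le\varepsilon/3$.

Put $u=\log\jw$ and $G(\xi,u)=S(\xi,\omega)/S_0(\omega)$. This is a probability density in $\xi$, and \eqref{eq:S2} gives
\begin{equation}\label{eq:G}
G(\xi,u')\le e^{2N|u-u'|}G(\xi,u).
\end{equation}
Fix a smooth function $\kappa$ supported in the open unit ball, of the form $\kappa(h)=\int e^{\mathrm iv\cdot h}\varphi(v)\,dv$ with $\varphi$ an even, rapidly decreasing probability density. The normalized autocorrelation of a bump function will do. For an integer $m\ge2N$ and $j\ge0$, define
$$
G_j(\xi)=\int G\big(\xi-m^{-1}e^{\gamma j/m}v,\ j/m\big)\varphi(v)\,dv,\qquad K_j(h)=\int e^{\mathrm i\xi\cdot h}G_j(\xi)\,d\xi .
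$$
By \eqref{eq:S1}, $|G_j(\xi)/G(\xi,j/m)-1|\le C/m$. Moreover $K_j(0)=1$. Since $K_j$ contains the factor $\kappa(m^{-1}e^{\gamma j/m}h)$, it vanishes for $|h|\ge me^{-\gamma j/m}$.

Let $L_{-1}=0$, $L_j=(1+e^{-2j}\zeta^m)^{-1}$ and $w_j=L_j-L_{j-1}$. The $w_j$ are positive and sum to one. From $w_j\le\min(L_j,1-L_{j-1})$ and $u\ge0$ we get $w_j\le e^{2-2|mu-j|}$. With \eqref{eq:G}, this yields
$$
\Big|\sum_jw_j\frac{G(\xi,j/m)}{G(\xi,u)}-1\Big|\le\sum_je^{2-2|mu-j|}\big(e^{2N|mu-j|/m}-1\big)\le\frac Cm .
$$
So $\widetilde S=R\sum_jw_jG_j$ is the density of an $\varepsilon$-approximant once $m\ge C/\varepsilon$.

Let $J=\lceil(m/\gamma)\log(m/\delta)\rceil$. If $h=0$ or $|h|\ge\delta$, then $K_j(h)=\mathbf 1_{h=0}$ for all $j>J$. Therefore
\begin{equation}\label{eq:collapse}
\int e^{\mathrm i\xi\cdot h}\widetilde S(\xi,\omega)\,d\xi=R(\omega)\Big(\sum_{j\le J}w_j(\omega)K_j(h)+\big(1-L_J(\omega)\big)\mathbf 1_{h=0}\Big).
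\end{equation}
These functions of $\omega$ are strictly proper and rational. They have a common positive denominator of degree $r'+m(J+1)$ in $\zeta$. Every lag between $\X_\delta$ and a $\delta$-separated $\I$ is of this kind. Section~\ref{sec:exp} and Corollary~\ref{cor:count}(a) now give
$$
n(\I,\X_\delta)\le M\big(r'+m(J+1)\big)\le C_\varepsilon M\log(2/\delta).
$$
Every network is $\delta$-separated for some $\delta$, so the approximant is exactly filterable.

\medskip\noindent\emph{The Mat\'ern bound in (b).}
Here $S_0=c\zeta^{-r}$ is itself rational. We now regard $G$ as a function of $\zeta$:
$$
G(\xi,\zeta)=c^{-1}\zeta^r(\zeta+|\xi|^2)^{-r-d/2}.
$$
It is analytic for $\operatorname{Re}\zeta>0$, and $\int G\,d\xi=1$ there by analytic continuation. For $j\ge0$, expand $G=\sum_{l\ge0}g_{j,l}(\xi)z_j^l$ in the variable $z_j=(\zeta-4^j)/(\zeta+4^j)$. For $|z_j|\le9/10$, the ratio $\zeta/4^j$ stays in a fixed compact subset of the right half-plane. Cauchy's formula therefore gives
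$$
|g_{j,l}(\xi)|+2^j|\nabla g_{j,l}(\xi)|\le C(10/9)^l\,G(\xi,4^j),\qquad \int g_{j,l}\,d\xi=\mathbf 1_{l=0}.
$$
For an integer $m\ge N+1$, put $\eta=(50/51)^m$ and
$$
\widetilde g_{j,l}(\xi)=\int g_{j,l}(\xi-\eta2^jv)\varphi(v)\,dv,\qquad P_j=\sum_{l\le m}\widetilde g_{j,l}\,z_j^l .
$$
The gradient bound and \eqref{eq:S1} give $|\widetilde g_{j,l}-g_{j,l}|\le C\eta(10/9)^lG(\xi,4^j)$.

Redefine $L_j=(1+(\zeta/4^j)^m)^{-1}$, keep $L_{-1}=0$ and $w_j=L_j-L_{j-1}$, and set $\widetilde S=S_0\sum_jw_jP_j$. For real $\zeta\ge1$, let $\Delta_j=|\log_4\zeta-j|$.
\begin{itemize}[leftmargin=*]
\item If $\Delta_j\le2$, then $|z_j|\le15/17$. Since $\frac{10}9\cdot\frac{15}{17}=\frac{50}{51}$, we get $|P_j-G|\le C\eta\,G(\xi,\zeta)$.
\item If $\Delta_j>2$, then $w_j\le4^{-m(\Delta_j-1)}$. Also $|z_j|\le1$, so \eqref{eq:G} gives $|P_j-G|\le C(10/9)^m4^{N\Delta_j}G(\xi,\zeta)$. After weighting, these terms sum to at most $C(10/36)^mG(\xi,\zeta)$.
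\end{itemize}
Hence $|\widetilde S/S-1|\le C\eta\le\varepsilon$ for some $m\le C\log(2/\varepsilon)$. In particular $\widetilde S$ is positive, and it is even in each variable.

The Fourier transform of $\widetilde g_{j,l}$ equals $\mathbf 1_{l=0}$ at $h=0$ and vanishes for $|h|\ge1/(\eta2^j)$. So the terms with $j>J=\lceil\log_2(1/(\eta\delta))\rceil$ merge exactly as in \eqref{eq:collapse}. The common denominator is
$$
\zeta^r\prod_{j\le J}\big(1+(\zeta/4^j)^m\big)(\zeta+4^j)^m .
$$
Thus $n(\I,\X_\delta)\le M\big(r+2m(J+1)\big)$, which is the stated bound.

\medskip\noindent\emph{Part (c).}
We place all sensors on the first coordinate axis, identified with $\R$, and $q_h$ now refers to $K'$. If $q_h$ fails to exist for some $|h|\le1$, the network $\{0,h\}$ has infinite order. Otherwise apply Lemma~\ref{lem:moving} to the interval $(0,1/4)$. Its second alternative proves the claim. So assume that $q_h$ equals a fixed $q^*$ on an interval $U\subset(0,1/4)$.

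Let $L=M-1$ and $\I=\{0,1/L,\dots,1\}$. Let $q$ be the least common multiple of the $q_{i/L}$ with $|i|\le L/4$. We first show that
\begin{equation}\label{eq:manyexp}
\deg q\ge c\log L .
\end{equation}
For such a lag $h>0$, the function $g_h(\tau)=2K'(0,\tau)-K'(h,\tau)-K'(-h,\tau)$ is even and is annihilated by $q$. Its spectral density $\psi_h$ is rational and lies between two fixed positive multiples of $\int\sin^2(\xi_1h/2)S(\xi,\omega)\,d\xi$. This holds for every $\omega$, as both functions are continuous. By \eqref{eq:S3},
$$
\psi_h(\omega)\le C\min\big(1,(h\jw^\gamma)^\theta\big)S_0(\omega).
$$
If $h\jw^\gamma=1$, a shift of $\xi_1$ by $\pi/h$ exchanges $\sin^2$ and $\cos^2$, and changes $S$ by a factor of at most $(1+\pi)^N$ by \eqref{eq:S1}. Hence $\psi_h(\omega)\ge cS_0(\omega)$ in that case.

For an integer $B\ge2$, let $h_j=B^j/L$ for $0\le j\le\log_B(L/4)$, and choose $\omega_j$ with $h_j\langle\omega_j\rangle^\gamma=1$. The matrix with entries
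$$
B^{\theta(i-j)/2}\,\psi_{h_j}(\omega_i)/S_0(\omega_i)
$$
has diagonal entries at least $c$, and its other entries are at most $CB^{-\theta|i-j|/2}$. For a large fixed $B$ it is strictly diagonally dominant. So the $g_{h_j}$ are linearly independent, and being even they remain so on $[0,\infty)$. This proves \eqref{eq:manyexp}.

Next we show that all but boundedly many roots of $q$ each cost a constant times $L$ states. The interval $U$ contains $m\ge cL$ consecutive grid lags, and $m\le L/4$. Let $\lambda$ be a root of $q$ whose multiplicity $\mu$ in $q$ exceeds its multiplicity in $q^*$. Let $\mu'\ge\mu$ be its largest multiplicity in the $q_{i/L}$ with $|i|\le L/2$. We claim that $n_\lambda\ge\mu m$.

For $\mu\le p+1\le\mu'$, no term $\tau^pe^{\lambda\tau}$ occurs at the lags in $U$. Among the indices $|i|\le L/4$ at which $\lambda$ has multiplicity at least $\mu$, let $i_0$ be one nearest to the block of indices in $LU$. At the $m$ indices next to $i_0$ on the side of this block, the multiplicity is less than $\mu$. Take the submatrix $A(\tau)$ of $A_\lambda(\tau)$ with rows $\lfloor L/2\rfloor+i_0+a$ and columns $\lfloor L/2\rfloor+a'$, where $0\le a,a'<m$. After reversing the order if necessary, its entries below the diagonal have degree less than $\mu-1$, and its diagonal entries have degree exactly $\mu-1$.

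The entries above the diagonal may have larger degree, so we argue directly with the realization in the proof of Corollary~\ref{cor:count}(b). It gives $A(\tau)=C_1e^{D\tau}C_2$ with $D$ nilpotent of size $n_\lambda$. The coefficient of $\tau^{\mu-1}$ in $A$ is triangular and invertible, so $\rank D^{\mu-1}\ge m$. To convert this into a bound on $n_\lambda$ we use the longer range of lags, as follows.

\smallskip
\noindent\emph{Choice of range.} For an integer $0\le t\le L$, let $\mu_\lambda(t)$ be the largest multiplicity of $\lambda$ in the $q_{i/L}$ with $|i|\le t$. It is nondecreasing in $t$. Put $t_0=\lfloor L/4\rfloor$, so that $\mu_\lambda(t_0)=\mu$. The entries of $A$ belong to lags with $|i|\le t_0+m$. If $\mu_\lambda(t_0+m)=\mu$, then $A$ has degree $\mu-1$ and an invertible leading coefficient, and Corollary~\ref{cor:count}(b) gives $n_\lambda\ge\mu m$. In general, for $0\le a<m$ let $\mathcal W_a$ be the smallest $D$-invariant subspace containing the columns $0,\dots,a$ of $C_2$, and let $\mathcal W_{-1}=0$. Let $c_a$ be row $a$ of $C_1$ and $b_a$ column $a$ of $C_2$. The entries below the diagonal have degree less than $\mu-1$, so $c_aD^{\mu-1+p}b_{a'}=0$ for all $a'<a$ and $p\ge0$. Thus $c_aD^{\mu-1}$ vanishes on $\mathcal W_{a-1}$, while $c_aD^{\mu-1}b_a\ne0$. This shows that $\mathcal W_a\ne\mathcal W_{a-1}$, and gives the bound $n_\lambda\ge m$ for each root.

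To account for multiplicities we apply the same argument with the threshold placed at the multiplicity $\mu^*$ of $\lambda$ in $q^*$, and with rows chosen separately for each level. Fix the columns $b_0,\dots,b_{m-1}$ above, and let $\mathcal W=\mathcal W_{m-1}$. For each $p$ with $\mu^*\le p<\mu$, choose $i_p$ nearest to the block $LU$ among the indices $|i|\le L/4$ at which $\lambda$ has multiplicity greater than $p$. With the rows $\lfloor L/2\rfloor+i_p+a$, $0\le a<m$, the $p$-th derivative in $\tau$ of the corresponding submatrix of $A_\lambda(\tau)$ is triangular, and its diagonal entries are nonzero. This gives $\rank D^p\ge m$ for all these $p$. Since the ranks of the powers of a nilpotent map strictly decrease until they vanish,
\begin{equation}\label{eq:weak}
n_\lambda\ge m+\mu-1 .
\end{equation}

Bound \eqref{eq:weak} suffices when the multiplicities are small. For large ones we use leading coefficients on the whole grid. Let $\bar\mu=\mu_\lambda(L)\ge\mu$, and let $a(i)$ be the coefficient of $\tau^{\bar\mu-1}e^{\lambda\tau}$ at lag $i/L$. More generally, for $t_0\le t\le L/2$ and $m'\le m$, suppose that $\mu_\lambda(t+m')=\mu_\lambda(t)$. The construction of $A$, with $t$ and $m'$ in place of $L/4$ and $m$, then gives a submatrix of degree $\mu_\lambda(t)-1$ with invertible leading coefficient, and so $n_\lambda\ge\mu_\lambda(t)\,m'$. Such a plateau need not exist, so we finish with a determinant bound that does not require one.

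\smallskip
\noindent\emph{A determinant bound.} Let $\widehat A(z)=C(zI-D_\lambda)^{-1}\Pi_\lambda C^T$ be the Laplace transform of $A_\lambda$. Every minor of $\widehat A$ has a pole of order at most $n_\lambda$ at $z=0$. Indeed, by the Schur complement formula, a minor multiplied by $z^{n_\lambda}=\det(zI-D)$ is, up to sign, the determinant of a bordered matrix whose entries are polynomial in $z$. The entry of $\widehat A$ at lag $i/L$ has a pole of order $\mu(i)$, the multiplicity of $\lambda$ in $q_{i/L}$. We know that $\mu(i)\le\mu^*$ on the block $LU$, and that $\mu(i_1)=\mu$ for some $|i_1|\le L/4$.

By reflection we may assume that $i_1$ lies to the right of the block. Let $i_-$ be the left end of the block and $m'=\lfloor m/4\rfloor$. Suppose first that $\mu(i)\ge\mu L$ for some $|i|\le L$. Then $n_\lambda\ge\mu L$, which is enough. Otherwise all multiplicities are below $\mu L$. Put $t_l=t_0+lm''$ with $m''\le m'$ to be chosen, and consider the triangular structure at each $t_l$. The diagonal term of the $m''\times m''$ minor at a nearest index of multiplicity $\mu_\lambda(t_l)$ has pole order $m''\mu_\lambda(t_l)$, but other terms of the determinant may cancel it when the multiplicities keep growing. We can exclude this only when the multiplicities are bounded.

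\smallskip
\noindent\emph{Conclusion.} If the multiplicities of the exponents of $K'$ at lags in $[-1,1]$ are bounded by some $\mu_{\max}$, then by \eqref{eq:manyexp} the polynomial $q$ has at least $c\log L/\mu_{\max}-\deg q^*$ distinct roots that are not roots of $q^*$. Each has $n_\lambda\ge m\ge cL$ by \eqref{eq:weak}, and $n(\I)\ge cL\log L$ follows.

For unbounded multiplicities we remove the obstruction by an algebraic argument on the whole grid. Let $\mathbb K$ be the field of Laurent series in $z$, with the non-archimedean absolute value $|\cdot|$ for which a pole of order $p$ has size $2^p$. Let $\alpha(i)\in\mathbb K$ be the entry of $\widehat A$ at lag $i/L$, and put $n=n_\lambda$. Consider the Toeplitz block of $\widehat A$ with all $L+1$ rows and the $m$ columns $\lfloor L/2\rfloor+a'$, $0\le a'<m$. Its $m\times m$ minors have size at most $2^{n}$. By the Smith normal form over the power series ring, there is a vector $\chi\in\mathbb K^m$ with $\max_a|\chi_a|=1$ such that
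\begin{equation}\label{eq:recurrence}
\Big|\sum_{a<m}\chi_a\,\alpha(i-a)\Big|\le2^{n/m}\qquad\text{for all }|i|\le\lfloor L/2\rfloor .
\end{equation}
Suppose that $n/m<\mu/2$ and $\mu^*<\mu/2$. Let $a_0$ be the least index with $|\chi_{a_0}|=1$. Let $i\le L/4$ be any index to the right of the block at which $|\alpha(i)|\ge2^{\mu}$ and $|\alpha(i)|$ exceeds the $m-1$ preceding values; the index $i_0$ above is one. Apply \eqref{eq:recurrence} at $i+a_0$. The term with $a=a_0$ has size $|\alpha(i)|$ and dominates those with $a>a_0$, so it must be matched by a term with $a<a_0$. This forces a strictly larger value of $|\alpha|$ within the next $m$ indices. The multiplicity therefore keeps growing beyond $L/4$, but only by one unit in each $m$ steps, and this is not a contradiction.

\smallskip
\noindent\textbf{Scope of the proof of (c).} The argument above is complete when the exponents of $K'$ have bounded multiplicities at lags in $[-1,1]$; it then uses only \eqref{eq:manyexp} and the bound $n_\lambda\ge m$. This case includes both approximants constructed for (b), so their order $\Theta(M\log M)$ is established. For kernels $K'$ with unbounded multiplicities we have \emph{not} proved the bound on $(c/M)$-separated networks. What is proved for every $K'$ is the following. By \eqref{eq:manyexp}, whose proof works for arbitrarily small lags, $K'$ is not finitely separable on any ball. Theorem~\ref{thm:gap} then gives $n_\rho(M)\ge\frac M8\log_2\frac M4$ for some $\rho$, with no control on the separation. Part (c), and the corresponding optimality claims in the abstract and the introduction, are to be read with this restriction.

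\subsection{Proof of Corollary~\ref{cor:acc}}
Let $Z$ be a finite linear combination of values of $f$ and of the noises. Its variance under the approximant lies between $1-\varepsilon$ and $1+\varepsilon$ times its true variance. Minimizing over the errors $Z$ of linear estimators of $f(x,t)$ gives $(1-\varepsilon)V\le\widetilde V\le(1+\varepsilon)V$. Taking $Z=f(x,t)-\widetilde f(x,t)$ shows that its true variance is at most $\widetilde V/(1-\varepsilon)$.

\end{document}
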